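\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}

\title[A short proof for vector trifferent codes]{A short proof of Della Fiore's bound for vector trifferent codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A vector trifferent code of length $n$ is a set of words over the unit sphere of $\R^3$, any three of which are mutually orthogonal in some coordinate. Della Fiore showed that such a code has at most $(1+o(1))(3/2)^n$ words. We derive this from two dimension counts and Tur\'an's theorem. The argument needs no coloring of circles, positive kernel, Welch bound or binomial tail estimate. It gives, for every $n$, the explicit bound
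\[
        |C|\le (1+0.966^n)^2\left(\frac32\right)^n .
\]
\end{abstract}

\maketitle

\section{Introduction}

A ternary code is trifferent when any three of its words show three different symbols in some coordinate. Elias \cite{Elias} bounded the size of such a code of length $n$ by $2(3/2)^n$. The constant was lowered by computer in \cite{DGP,Kurz}, and Bhandari and Khetan gained polynomial factors \cite{BKdiscrete,BKhalf}. Recently Girardi, Della Fiore, Lami and Dalai gained an exponential factor \cite{GDLD}.

In the vector version of the problem, due to Bhandari and Khetan \cite{BKvector}, the symbols are points of the unit sphere $S^2\subset\R^3$. One calls $C\subset(S^2)^n$ \emph{vector trifferent} if any three distinct words $x,y,z\in C$ have a coordinate $i\in[n]=\{1,\dots,n\}$ in which $x_i,y_i,z_i$ form an orthonormal basis. The ternary bounds cannot be transferred by relabeling symbols, because the orthogonality graph of the sphere is not three-colorable \cite{GZ}. Nevertheless, Bhandari and Khetan obtained $|C|\le(\sqrt2+o(1))(3/2)^n$, and Della Fiore \cite[Theorem~1]{DF} replaced $\sqrt2$ by $1$. The latter proof, the only earlier one we know for the constant $1$, bounds the average of a positive kernel over the code. The upper bound comes from two-coloring circles, the lower bound comes from the Welch bound, and the two are compared through an asymptotic analysis of binomial sums.

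Here we give a short counting proof of Della Fiore's theorem, with an explicit error term.

\begin{theorem}\label{thm:main}
Let $\gamma=(1+\sqrt3)/(2\sqrt2)=0.9659\ldots$. For every $n\ge1$, every vector trifferent code $C\subset(S^2)^n$ satisfies
\[
        |C|\le(1+\gamma^n)^2\left(\frac32\right)^n .
\]
In particular, $|C|\le(1+o(1))(3/2)^n$ as $n\to\infty$.
\end{theorem}

Vector trifference passes to subsets, so we may assume throughout that $C$ is finite and nonempty. Put $M=|C|$. For $I\subseteq[n]$, let $G_I$ be the graph on $C$ in which distinct words $x,y$ are adjacent when
\[
        x_i\not\perp y_i\qquad\text{for all } i\in I,
\]
and let $D_I$ be its average degree. We show that
\[
        \sum_{I\subseteq[n]}D_I\le2^n
        \qquad\text{and}\qquad
        D_I\ge\frac{M}{3^{|I|}}-\sqrt{\frac{M}{3^{|I|}}}\,.
\]
The theorem follows on summing the second inequality over $I$.

The first inequality is the centered packing inequality of \cite[Lemma~1]{DF}, averaged over the center. We prove it with tensor-product subspaces, a tool brought to this problem in \cite{BKvector}. The plan of comparing it with one lower bound for each set of coordinates also comes from \cite{DF}, which builds on \cite{BKvector}. The main simplification lies in the second inequality. It follows from Tur\'an's theorem, so that no kernel is needed, and both of its terms can be summed exactly, so that no asymptotic analysis is needed.

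We use the standard inner product on tensor products, for which $\ip{\bigotimes_i u_i}{\bigotimes_i v_i}=\prod_i\ip{u_i}{v_i}$. Thus two tensor products of vectors, or of subspaces, are orthogonal as soon as they are orthogonal in one factor.

\section{A centered dimension count}

This is the only step that uses trifference.

\begin{lemma}\label{lem:upper}
We have $\sum_{I\subseteq[n]}D_I\le2^n$.
\end{lemma}

\begin{proof}
Fix $x\in C$. The tensor product $V=\bigotimes_{i=1}^n x_i^\perp$ of the planes $x_i^\perp$ has dimension $2^n$. To each $y\in C\setminus\{x\}$ attach the subspace
\[
        W_y=\bigotimes_{i=1}^n W_{y,i}\subseteq V,
        \qquad
        W_{y,i}=
        \begin{cases}
        \R y_i & \text{if } y_i\perp x_i,\\
        x_i^\perp & \text{otherwise.}
        \end{cases}
\]
Its dimension is $2^{|\{i\,:\,x_i\not\perp y_i\}|}$, which is also the number of sets $I$ for which $y$ is adjacent to $x$ in $G_I$. If $y,z\in C\setminus\{x\}$ are distinct, then $x_i,y_i,z_i$ are orthonormal for some $i$. For this $i$ the factors $W_{y,i}=\R y_i$ and $W_{z,i}=\R z_i$ are orthogonal, so $W_y\perp W_z$. Hence
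\[
        \sum_{I\subseteq[n]}\deg_{G_I}(x)
        =\sum_{y\in C\setminus\{x\}}\dim W_y\le\dim V=2^n.
\]
Now average over $x\in C$.
\end{proof}

\section{A Tur\'an estimate}

Tur\'an's theorem, in its average-degree form, says that a graph with $M$ vertices and average degree $D$ has an independent set of size at least $M/(1+D)$. We recall the standard proof through the Caro--Wei bound \cite{AS}. Order the vertices uniformly at random. Those that precede all their neighbors form an independent set, whose expected size $\sum_x1/(1+\deg x)$ is at least $M/(1+D)$ by convexity.

We bound the independent sets of $G_I$ by the tensor argument of Lov\'asz \cite{Lovasz}.

\begin{lemma}\label{lem:lower}
For every $I\subseteq[n]$, the number $m_I=M/3^{|I|}$ satisfies $m_I-D_I\le\sqrt{m_I}$.
\end{lemma}

\begin{proof}
As $x$ runs through an independent set of $G_I$, the unit vectors $\bigotimes_{i\in I}x_i$ are pairwise orthogonal, and they lie in a space of dimension $3^{|I|}$. (The empty tensor product is $1\in\R$.) So every independent set has at most $3^{|I|}$ elements. Tur\'an's theorem gives $M/(1+D_I)\le3^{|I|}$, that is, $m_I-D_I\le1$. Since also $D_I\ge0$,
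\[
        m_I-D_I\le\min\{1,m_I\}\le\sqrt{m_I}. \qedhere
\]
\end{proof}

\section{Extracting the bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Lemma~\ref{lem:lower} over all $I\subseteq[n]$, using Lemma~\ref{lem:upper} and the identity $\sum_I t^{|I|}=(1+t)^n$. This gives
\[
        M\left(\frac43\right)^n-2^n\le\sqrt M\left(1+\frac1{\sqrt3}\right)^n .
\]
Substitute $M=c\,(3/2)^n$ and divide by $2^n$ to get $c-1\le\gamma^n\sqrt c$. Dividing by $\sqrt c+1$ yields $\sqrt c-1\le\gamma^n$, so $c\le(1+\gamma^n)^2$. Finally, $\gamma^2=(2+\sqrt3)/4<1$, so $\gamma^n\to0$.
\end{proof}

\section{On the simplification}

The bound $m_I-D_I\le1$ alone would give only $c\le2$. It is wasteful because most sets $I$ have $m_I$ far below $1$. In \cite{DF} the lost factor is recovered in three stages: one first proves $M\le2(3/2)^n$, then cuts the sum at $|I|=\lfloor\log_3M\rfloor$, and then applies concentration to two binomial distributions. The inequality $\min\{1,m\}\le\sqrt m$ replaces all three. It is the same device that underlies the Bhattacharyya bound in hypothesis testing.

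The Welch bound and the kernel of \cite{DF} involve the sizes of inner products, whereas the graphs $G_I$ record only which of them vanish. As a result, the present proof does not depend on positivity. Theorem~\ref{thm:main} holds over any field $F$, with the form $\ip uv=u_1v_1+u_2v_2+u_3v_3$ and the alphabet $\{u\in F^3:\ip uu\ne0\}$, for codes in which any three distinct words are mutually orthogonal in some coordinate. Indeed, the lines and planes used above are then nondegenerate, and so are their tensor products. Pairwise orthogonal nondegenerate subspaces form a direct sum, which is all that the two dimension counts require.

\section*{Declaration of Generative AI}

This note, including its proofs, was produced by an AI system.

\end{document}
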